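# A FUZZY LAGRANGE MULTIPLIER RULE WITHOUT A SINGULAR CASE FOR CLOSED MULTIFUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider local Pareto solutions of problems whose objective and finitely many constraints are closed multifunctions between Banach spaces. The fuzzy multiplier rule of Zheng and Ng for such problems is an alternative, and the multipliers disappear in one of its two cases. Under the same hypotheses we prove a single rule that implies this alternative. The objective multiplier is normalized, the residual is small on prescribed finite dimensional subspaces, and its norm is at most an arbitrarily slowly growing unbounded function of the size of the dual variables. No bounded function suffices in general. In Asplund spaces the same multipliers also satisfy a second-order inequality along the prescribed subspaces. For convex data the rule characterizes Pareto solutions.

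**Key words.** multifunction, coderivative, Pareto solution, fuzzy multiplier rule, second-order normal

**AMS subject classifications.** 49J52, 49J53, 90C29, 90C46

## 1. Introduction.

Suppose that a function $f_0$ is minimized over a closed subset of a Banach space under finitely many constraints $f_i\le0$ or $f_i=0$. For locally Lipschitz functions, every local solution has Fritz John multipliers (see [6]). For lower semicontinuous functions (continuous in the equalities) one uses fuzzy rules, in which subgradients are taken at nearby points and the multiplier equation holds up to a residual. In smooth or Asplund spaces the multiplier of $f_0$ can be fixed at one and the residual placed in any weak* neighborhood of zero (see [5, 15, 16]). Vanderwerff and Zhu [19] showed that in infinite dimensions the residual cannot always be made small in norm. This paper determines, in the setting of multifunctions, how much control of its norm remains possible.

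Throughout, $X,Y_0,\dots,Y_m$ ($m\ge0$) are Banach spaces, $\Omega\subset X$ is closed, each $F_i:X\to2^{Y_i}$ has a closed graph $\mathrm{Gr}(F_i)$, and each $C_i\subset Y_i$ is a closed convex cone with dual cone $C_i^+$. The cone $C_0$ is not a linear subspace. The problem is

$$C_0-\min F_0(x),\qquad F_i(x)\cap-C_i\ne\emptyset\quad(i=1,\dots,m),\qquad x\in\Omega.\tag{1.1}$$

Let $\bar x$ be feasible and $\bar y_0\in F_0(\bar x)$. The pair $(\bar x,\bar y_0)$ is a Pareto solution if $F_0(x)\cap(\bar y_0-C_0)\subset\bar y_0+C_0$ for all feasible $x$. It is a local Pareto solution if this holds for all feasible $x$ near $\bar x$. Zheng and Ng [20, Theorems 3.1 and 3.2] proved the following result (see section 2 for the notation).

**Theorem ZN.** *Let $(\bar x,\bar y_0)$ be a local Pareto solution of (1.1) and $\bar y_i\in F_i(\bar x)\cap-C_i$ for $i\ge1$. Then (i) holds for all $\varepsilon>0$ or (ii) holds for all $\varepsilon>0$, with suitable $(x_i,y_i)\in\mathrm{Gr}(F_i)$ and $w\in\Omega$ within $\varepsilon$ of $(\bar x,\bar y_i)$ and $\bar x$.*

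(i) *For some $c_i^*\in C_i^+$ with $\sum_{i=0}^m\|c_i^*\|=1$ and some $M$ independent of $\varepsilon$,*
$$0\in\sum_{i=0}^mD_c^*F_i(x_i,y_i)(c_i^*+\varepsilon B_{Y_i^*})\cap MB_{X^*}+N_c(\Omega,w)\cap MB_{X^*}+\varepsilon B_{X^*}.$$

(ii) *Some $x_i^*\in D_c^*F_i(x_i,y_i)(\varepsilon B_{Y_i^*})$ and $w^*\in N_c(\Omega,w)+\varepsilon B_{X^*}$ satisfy $w^*+\sum_{i=0}^mx_i^*=0$ and $\|w^*\|+\sum_{i=0}^m\|x_i^*\|=1$.*

*In Asplund spaces, $D_c^*$ and $N_c$ can be replaced by $\hat D^*$ and $\hat N$.*

Case (ii) does not involve the cones, and case (i) allows $c_0^*=0$. Later work refined the underlying separation lemma and treated approximate solutions, other notions of minimality, general preferences, and minimizing sequences (see [4, 8, 9, 21]). The alternative is still present in the rule of Cuong, Kruger, and Thao [8, Corollary 3.1], who exclude its singular case by a qualification condition.

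Assuming no more than Theorem ZN does, we prove the following. Fix a unit vector $e\in C_0\setminus(-C_0)$, finite dimensional subspaces of $X$ and of the $Y_i$, and a positive nondecreasing unbounded function $\theta$. Then, for every $\varepsilon>0$, there are $x_i^*\in D_c^*F_i(x_i,y_i)(y_i^*)$, $w^*\in N_c(\Omega,w)$, and $c_i^*\in C_i^+$, taken at $\varepsilon$-close points, such that

$$\langle c_0^*,e\rangle=1,\qquad\Big\|w^*+\sum_{i=0}^mx_i^*\Big\|+\sum_{i=0}^m\|y_i^*-c_i^*\|\le\varepsilon\,\theta\Big(\sum_{i=0}^m(\|x_i^*\|+\|c_i^*\|)\Big).\tag{1.2}$$

The same residuals are at most $\varepsilon$ on the given subspaces, and a complementarity condition holds (Theorem 3.1).

Theorem ZN follows from (1.2) with $\theta(s)=1+s$. Here $\theta$ may grow as slowly as one likes, but it cannot be bounded (Example 3.1). The estimate on finite dimensional subspaces is, by itself, of the type found in [5, 15, 16]. The new point is that one system of multipliers satisfies both estimates. In the Fréchet form this is strictly stronger than Theorem ZN and the weak* rule taken together (Example 3.2).

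In Asplund spaces the multipliers satisfy, in addition, a second-order inequality along the given subspaces (Theorem 3.2). Approximate second-order conditions are known for smooth finite dimensional programs [1], and second-order fuzzy calculus is known in finite dimensions [10, 12]. Our inequality requires no smoothness of the data or of the norm. Under the compactness assumptions of [20, section 4], it adds to the exact rules given there an index bound of the kind due to Arutyunov [2, 3] (Theorem 4.1). Finally, for convex data our rule is sufficient as well as necessary (Proposition 4.1).

## 2. Preliminaries.

Products of Banach spaces carry the maximum norm, so their duals carry the sum norm. We write $B_Z$ for the closed unit ball of $Z$ and $\delta_A$ for the indicator function of $A$. The Clarke and Fréchet subdifferentials are $\partial_c$ and $\hat\partial$, and the Clarke, Fréchet, and limiting normal cones are $N_c$, $\hat N$, and $N$ (see [6, 14]). The relation $x^*\in D_c^*F(x,y)(y^*)$ means $(x^*,-y^*)\in N_c(\mathrm{Gr}(F),(x,y))$. The coderivatives $\hat D^*$ and $D^*$ are defined likewise from $\hat N$ and $N$. A *growth function* is a nondecreasing unbounded function $\theta:[0,\infty)\to(0,\infty)$.

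Let $E$ be a finite dimensional subspace of a Banach space $Z$, and let $P$ be a bounded projection onto $E$. For $f:Z\to\mathbb R\cup\{+\infty\}$ finite at $z$, let $\partial_E^2f(z)$ consist of the pairs $(z^*,q)$, with $z^*\in Z^*$ and $q$ a quadratic form on $E$, such that

$$\liminf_{h\to0}\frac{f(z+h)-f(z)-\langle z^*,h\rangle-\frac12q(Ph)}{\|h\|^2+d(h,E)}\ge0.\tag{2.1}$$

This set does not depend on $P$, since two projections differ at $h$ by $O(d(h,E))$. Condition (2.1) implies $z^*\in\hat\partial f(z)$ and is equivalent to it when $E=\{0\}$. When $E=Z$ it defines the usual second-order subjet, which we denote by $\partial^2f(z)$. The definition is modeled on the parabolic jets of [7]. Adding the inequalities for $\pm\tau h$ shows that

$$q(h)\le\frac{d^2}{d\tau^2}f(z+\tau h)\Big|_{\tau=0}\qquad(h\in E)\tag{2.2}$$

whenever the derivative exists.

The cone of *second-order normals along $E$* to a set $A$ at $a\in A$ is $N_E^2(A,a):=\partial_E^2\delta_A(a)$. Its elements $(a^*,q)$ bound the curvature of $A$. Indeed, if $h\in E$, $\langle a^*,h\rangle=0$, $l\in Z$, and $a+\tau h+\frac12\tau^2l+o(\tau^2)\in A$ along a sequence $\tau\downarrow0$, then $q(h)\le-\langle a^*,l\rangle$.

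We use three known results. The first is from [6, section 2.4].

**PROPOSITION 2.1.** *If a locally Lipschitz function $\psi$ on a product of Banach spaces has a local minimum at $a$ over a closed set $\prod_{j=1}^nA_j$, then $0\in\partial_c\psi(a)+\prod_{j=1}^nN_c(A_j,a_j)$.*

The second is Fabian's sum rule [11] (see also [14, Theorem 2.33]).

**PROPOSITION 2.2.** *On an Asplund space $W$, let $g$ be lower semicontinuous and $\beta$ be convex and continuous, and let $g+\beta$ have a finite local minimum at $\hat w$. For every $\eta>0$ there are $w,w'\in\hat w+\eta B_W$ with $|g(w)-g(\hat w)|\le\eta$ and $0\in\hat\partial g(w)+\partial\beta(w')+\eta B_{W^*}$.*

The third is the Crandall–Ishii theorem on sums.

**PROPOSITION 2.3.** *Let $g_j:E_j\to\mathbb R\cup\{+\infty\}$ be finitely many lower semicontinuous functions on Euclidean spaces, and let $\alpha$ be $C^2$ on $\prod E_j$. Suppose that $\sum g_j(u_j)+\alpha(\mathbf u)$ has a finite local minimum at $\bar{\mathbf u}$. For every $\eta>0$ there are $u_j'$ and $(p_j,s_j)\in\partial^2g_j(u_j')$ such that $|u_j'-\bar u_j|$, $|g_j(u_j')-g_j(\bar u_j)|$, and $|\mathbf p+\alpha'(\bar{\mathbf u})|$ are less than $\eta$, and*
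$$\sum s_j(h_j)+\alpha''(\bar{\mathbf u})(\mathbf h,\mathbf h)\ge-\eta|\mathbf h|^2\quad\text{for all }\mathbf h.$$

This is [7, Theorem 3.2] for the real-valued functions $-\min\{g_j,g_j(\bar u_j)+1\}$, with the closure of the jets written out.

Our first two lemmas combine Propositions 2.2 and 2.3. The idea of minimizing out the infinite dimensional variable before using the theorem on sums is due to Lions [13], in Hilbert spaces. We alternate it with minimization over the finite dimensional variable, which removes the need for a smooth norm.

**LEMMA 2.1.** *Let $E$ be finite dimensional and $W$ be Asplund. Let $f:E\times W\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and bounded below, with bounded domain, and let $\beta:W\to[0,\infty)$ be convex and Lipschitz. For every $\eta>0$ there are $(u,w)\in E\times W$, $w'\in W$, and $w^*\in-\partial\beta(w')+\eta B_{W^*}$ such that $f(u,w)+\beta(w)<\inf(f+\beta)+\eta$ and*
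$$\inf_{\tilde u\in E}f(\tilde u,w+l)\ge f(u,w)+\langle w^*,l\rangle-o(\|l\|)\quad\text{as }l\to0.\tag{2.3}$$

*Proof.* By compactness, the infimum $g(w):=\inf_uf(u,w)$ is attained and is lower semicontinuous in $w$. Ekeland's principle gives a point $\hat w$ with $(g+\beta)(\hat w)<\inf(f+\beta)+\eta/2$ that minimizes $g+\beta+\frac\eta2\|\cdot-\hat w\|$. Apply Proposition 2.2, with a sufficiently small tolerance, to $g$ and $\beta+\frac\eta2\|\cdot-\hat w\|$. We obtain $w,w'$ with $(g+\beta)(w)<\inf(f+\beta)+\eta$ and an element $w^*\in\hat\partial g(w)\cap(-\partial\beta(w')+\eta B_{W^*})$. Choose $u$ with $f(u,w)=g(w)$. □

In Lemmas 2.2 and 2.4, $Z=\prod_{j=1}^nZ_j$ is a product of Banach spaces, $A=\prod A_j$ with $A_j\subset Z_j$ closed, and $E=\prod E_j$ with $E_j\subset Z_j$ a finite dimensional subspace.

**LEMMA 2.2.** *Let $Z$ be Asplund, and let a locally Lipschitz function $\psi$ have a local minimum over $A$ at $\hat z$. For every $\sigma>0$ there are $a\in A$ and $z\in Z$ within $\sigma$ of $\hat z$, and pairs $(a_j^*,q_j)\in N^2_{E_j}(A_j,a_j)$ and $(z^*,q)\in\partial_E^2\psi(z)$, such that*
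$$\|z^*+a^*\|\le\sigma,\qquad q(h)+\sum_{j=1}^nq_j(h_j)\ge-\sigma\|h\|^2\quad(h\in E).$$

*Proof.* It suffices to obtain errors $O(\sigma)$ with constants independent of $\sigma$, so we may pass to equivalent norms. Assume $\hat z=0$ and $\psi(0)=0$. Write $Z_j=E_j\times W_j$, and put $Z_0=Z$, $E_0=E$, and $W_0=\prod_{j\ge1}W_j$. Give the $E_j$ and their products Euclidean norms $|\cdot|$, and give $Z_j$ the norm $|u|+\|w\|$. For $\mathbf u=(u_0,\dots,u_n)$ let $u_+=(u_1,\dots,u_n)\in E_0$, and use the same notation for other variables.

Choose closed neighborhoods $U_j$ of $0$ in $Z_j$ such that $U_0:=\prod_{j\ge1}U_j\subset\sigma B_Z$, $\psi\ge0$ on $A\cap U_0$, and $\psi$ has a Lipschitz constant $K$ on $U_0$. Put $f_0=\psi+\delta_{U_0}$ and $f_j=\delta_{A_j\cap U_j}$ for $j\ge1$. For $\tau>0$ let
$$\alpha(\mathbf u)=K\sqrt{|u_0-u_+|^2+\tau^2}+\sigma|\mathbf u|^2,\qquad\beta(\mathbf w)=K\|w_0-w_+\|+\sigma\|\mathbf w\|.$$
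In the rest of this proof, sums run over $0\le j\le n$.

The function $\sum f_j(u_j,w_j)+\alpha(\mathbf u)+\beta(\mathbf w)$ is at least $\sigma(|\mathbf u|^2+\|\mathbf w\|)$ and equals $K\tau$ at the origin. Apply Lemma 2.1 to $\sum f_j+\alpha$ and $\beta$, with $\tau$ and $\eta\le\sigma$ small. It gives points $(\bar u_j,\bar w_j)\in\operatorname{int}U_j$ and functionals $w_j^*$. The first term of $\beta$ is invariant under equal translations of $w_0$ and $w_+$, so
$$\|w_0^*+w_+^*\|=O(\sigma).\tag{2.4}$$

Let $U_j'=(\bar u_j+\rho B_{E_j})\times(\bar w_j+\rho B_{W_j})$ and
$$\tilde f_j(u,w)=f_j(u,w)-f_j(\bar u_j,\bar w_j)-\langle w_j^*,w-\bar w_j\rangle+\delta_{U_j'}(u,w).$$
By (2.3) we can fix $\rho>0$ such that $U_j'\subset U_j$ and, for all $\mathbf u,\mathbf w$,
$$\sum\big(\tilde f_j(u_j,w_j)+\sigma\|w_j-\bar w_j\|\big)+\alpha(\mathbf u)\ge\alpha(\bar{\mathbf u}).\tag{2.5}$$

Put $\beta_j(w)=2\sigma\|w-\bar w_j\|$, and let $g_j$ be the lower semicontinuous hull of $u\mapsto\inf_w(\tilde f_j(u,w)+\beta_j(w))$. Then $g_j$ is bounded below and $g_j(\bar u_j)\le0$. By (2.5), $\sum g_j(u_j)+\alpha(\mathbf u)\ge\alpha(\bar{\mathbf u})$, so equality holds at $\bar{\mathbf u}$. Proposition 2.3 yields $(p_j,s_j)\in\partial^2g_j(u_j')$ with $|u_j'-\bar u_j|<\rho$ and
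$$\sum g_j(u_j')+\alpha(\mathbf u')-\alpha(\bar{\mathbf u})<\sigma\rho.\tag{2.6}$$
The first term of $\alpha$ is constant in the directions $\mathbf h$ with $h_0=h_+$. Hence, with a tolerance at most $\sigma$, that proposition also gives
$$|p_0+p_+|=O(\sigma),\qquad\sum s_j(h_j)\ge-3\sigma|\mathbf h|^2\quad\text{if }h_0=h_+.\tag{2.7}$$

It remains to transfer these jets to the $f_j$. Let
$$\pi_j(u)=\langle p_j,u-u_j'\rangle+\tfrac12s_j(u-u_j')-\sigma|u-u_j'|^2.$$
On some closed ball $O_j$ centered at $u_j'$ we have $g_j(u)-\pi_j(u)\ge g_j(u_j')+\frac\sigma2|u-u_j'|^2$. By the definition of $g_j$, the infimum of $\tilde f_j-\pi_j+\delta_{O_j}+\beta_j$ is therefore $g_j(u_j')$. Apply Lemma 2.1 to $\tilde f_j-\pi_j+\delta_{O_j}$ and $\beta_j$ with $\eta=1/k$. We obtain points $(u_j^k,w_j^k)$ and functionals $b_{jk}^*$ satisfying (2.3), with
$$\|b_{jk}^*\|\le2\sigma+1/k,\qquad u_j^k\to u_j',\qquad\tilde f_j(u_j^k,w_j^k)+\beta_j(w_j^k)\to g_j(u_j').$$
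By (2.5) and (2.6), for large $k$,
$$\sigma\sum\|w_j^k-\bar w_j\|\le\sum\big(\tilde f_j(u_j^k,w_j^k)+\beta_j(w_j^k)\big)+\alpha(\mathbf u^k)-\alpha(\bar{\mathbf u})<\sigma\rho.$$
Thus, for large $k$, the point $(u_j^k,w_j^k)$ is interior to $U_j'\cap(O_j\times W_j)$, and (2.3) shows that
$$\big((\pi_j'(u_j^k),\,w_j^*+b_{jk}^*),\ s_j-2\sigma|\cdot|^2\big)\in\partial^2_{E_j}f_j(u_j^k,w_j^k).$$
Near these points $f_0=\psi$ and $f_j=\delta_{A_j}$ for $j\ge1$. Since $\pi_j'(u_j^k)\to p_j$, the conclusion follows from (2.4) and (2.7). □

The next lemma supplies a penalty function of two variables in which the second partial derivative is controlled by the first. It is the source of the norm estimate in (1.2).

**LEMMA 2.3.** *For every growth function $\theta$ there are convex $C^1$ functions $\Gamma_k:\mathbb R^2\to[0,\infty)$, $k\in\mathbb N$, with the following properties.*

(α) *If $(\lambda,\mu)=\nabla\Gamma_k(\xi)$, then $0\le\mu\le\lambda$, $\mu\le\theta(\lambda)$, and $\lambda\xi_1+\mu\xi_2\le2\Gamma_k(\xi)\le k|\xi|^2$.*

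(β) *If $\xi^k\in\mathbb R_+^2$ and $\sup_k\Gamma_k(\xi^k)<\infty$, then $\xi^k\to0$.*

*Proof.* Let $c=\theta(0)$. Choose $0=s_0<s_1<\cdots$ with $s_1\ge c$, with nondecreasing gaps, and with $\theta(s_j)\ge(j+1)c$. The piecewise linear function $\phi$ given by $\phi(s_j)=jc$ is concave and unbounded, and $\phi(s)\le\min\{s,\theta(s)\}$. The set $G=\{(\lambda,\mu):\lambda\ge0,\ 0\le\mu\le\phi(\lambda)\}$ is closed and convex. Using the Euclidean norm, define
$$\Gamma_k(\xi)=\max_{\zeta\in G}\Big(\langle\zeta,\xi\rangle-\frac{|\zeta|^2}{2k}\Big)=\frac k2|\xi|^2-\frac1{2k}d(k\xi,G)^2.$$
This function is nonnegative, convex, and $C^1$. Its gradient is the maximizer $\zeta$, namely the projection of $k\xi$ onto $G$. Since $0\in G$, we have $|\zeta|^2\le k\langle\zeta,\xi\rangle$, and (α) follows.

Testing with $\zeta=(\lambda,\phi(\lambda))$ gives $\phi(\lambda)\limsup_k(\xi_1^k+\xi_2^k)\le\sup_k\Gamma_k(\xi^k)$ for every $\lambda>0$. Letting $\lambda\to\infty$ proves (β). □

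The following separation result takes the place of [20, Lemmas 2.1 and 2.2]. Using a finite dimensional subspace to gain compactness is standard in weak* fuzzy calculus. Here the distance to that subspace is penalized only at the rate allowed by Lemma 2.3.

**LEMMA 2.4.** *Let $T$ be a bounded linear operator from $Z$ to a Banach space $V$, and let $\bar v\in V\setminus\{0\}$ and $\bar z\in A\cap\ker T$. Suppose that for some $\delta>0$,*
$$Tz\ne t\bar v\quad\text{for all }z\in A\cap(\bar z+\delta B_Z)\text{ and }t<0.\tag{2.8}$$
*For every growth function $\theta$ and every $\gamma>0$ there are $a\in A\cap(\bar z+\gamma B_Z)$, $a_j^*\in N_c(A_j,a_j)$, and $v^*\in V^*$ such that, with $r=a^*+T^*v^*$,*
$$|\langle v^*,\bar v\rangle-1|\le\gamma,\qquad\|r|_E\|\le\gamma,\qquad\|r\|\le\gamma\min\{\|v^*\|,\theta(\|v^*\|)\},\tag{2.9}$$
$$|\langle a^*,a-\bar z\rangle|\le\gamma.\tag{2.10}$$
*If $Z$ is Asplund, one can also require that there be forms $q_j$ with $(a_j^*,q_j)\in N^2_{E_j}(A_j,a_j)$ and*
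$$\sum_{j=1}^nq_j(h_j)\ge2s^2-\gamma\|h\|^2\quad\text{whenever }h\in E,\ s\in\mathbb R,\ Th=s\bar v.\tag{2.11}$$

*Proof.* Assume $\bar z=0$ and $\delta<1$. Take a bounded projection $P$ onto $E$ and a Euclidean norm $|\cdot|\le\|\cdot\|$ on $E$. Let $\Delta=[-\delta,\delta]\times(A\cap\delta B_Z)$, and define
$$\varphi(t,z)=t-t^2+\tfrac\gamma4|Pz|^2,\qquad\xi(t,z)=\big(\|Tz-t\bar v\|,\ \tfrac\gamma2d(z,E)\big),\qquad\psi_k=\varphi+\Gamma_k\circ\xi.$$
By (α), $\psi_k(t,0)\le t+\frac k2t^2\|\bar v\|^2$, so $\inf_\Delta\psi_k<0$. The function
$$w\mapsto\inf\{\psi_k(t,u+w):u\in E,\ (t,u+w)\in\Delta\}$$
on $\ker P$ is bounded below. Since $\mathbb R\times E$ is finite dimensional, it is lower semicontinuous and the infimum is attained when finite. Ekeland's principle for this function gives $(t_k,z_k)\in\Delta$ with $\psi_k(t_k,z_k)<0$ that minimizes over $\Delta$ the function
$$\tilde\psi_k(t,z)=\psi_k(t,z)+\tfrac1k\|(I-P)(z-z_k)\|.$$
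Necessarily $t_k<0$, and so $Tz_k\ne t_k\bar v$ by (2.8).

We claim that $(t_k,z_k)\to0$. Since $\varphi$ is bounded on $\Delta$, (β) gives $\xi(t_k,z_k)\to0$. In particular $d(z_k,E)\to0$, so the sequence is relatively compact. Any cluster point $(t,z)$ lies in $\Delta$ and satisfies $z\in E$, $Tz=t\bar v$, and $\varphi(t,z)\le0$. By (2.8), $0\le t<1$, and hence $t=0$ and $z=0$. This proves the claim. For large $k$, the point $(t_k,z_k)$ is therefore a local minimizer of $\tilde\psi_k$ over $\mathbb R\times A$.

Choose $K_k\ge1$ and $0<\sigma_k\le1/(kK_k)$ such that, on the ball of radius $2\sigma_k$ about $(t_k,z_k)$, the function $\tilde\psi_k$ is $K_k$-Lipschitz, $\psi_k<0$, and $Tz\ne t\bar v$. If $Z$ is Asplund, apply Lemma 2.2 with $\sigma=\sigma_k$, treating $\mathbb R$ as an additional factor whose set and subspace are both $\mathbb R$. Otherwise apply Proposition 2.1. In either case we obtain $a\in A$ within $\sigma_k$ of $z_k$, normals $a_j^*$ of the required kind, a point $(t',z')$ within $\sigma_k$ of $(t_k,z_k)$, and a Fréchet or Clarke subgradient $(t^*,z^*)$ of $\tilde\psi_k$ at $(t',z')$, such that
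$$|t^*|+\|z^*+a^*\|\le\sigma_k.$$
We suppress the dependence of these objects on $k$.

Write $(\xi_1,\xi_2)=\xi(t',z')$ and $(\lambda,\mu)=\nabla\Gamma_k(\xi_1,\xi_2)$. The function $\varphi$ is smooth. The function $\tilde\psi_k-\varphi$ is continuous and convex, because $\Gamma_k$ is convex and nondecreasing in each variable. The convex sum and chain rules give
$$t^*=1-2t'-\langle v^*,\bar v\rangle,\qquad\|z^*-T^*v^*-b^*\|\to0,$$
where
$$\|v^*\|=\lambda,\quad\langle v^*,Tz'-t'\bar v\rangle=\lambda\xi_1,\quad b^*|_E=0,\quad\|b^*\|\le\tfrac\gamma2\mu,\quad\langle b^*,z'\rangle=\mu\xi_2.$$
The equality $\|v^*\|=\lambda$ uses $Tz'\ne t'\bar v$.

Thus $\langle v^*,\bar v\rangle\to1$ and $\|r+b^*\|\to0$. In particular $\min\{\lambda,\theta(\lambda)\}$ stays away from zero. As this minimum is at least $\mu$, (2.9) holds for large $k$.

Since $\|a^*\|\le K_k+1$ and $\|a-z'\|\le2\sigma_k$, we have
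$$\langle a^*,a\rangle=-\langle T^*v^*+b^*,z'\rangle+o(1)=-\lambda\xi_1-\mu\xi_2+o(1).$$
Moreover, $0\le\lambda\xi_1+\mu\xi_2\le2\Gamma_k(\xi_1,\xi_2)\le-2\varphi(t',z')\to0$. This proves (2.10) for large $k$.

Finally, let $Z$ be Asplund, $h\in E$, and $Th=s\bar v$. Then $\tilde\psi_k-\varphi$ is constant in the direction $(s,h)$. By (2.2), the form attached to $\tilde\psi_k$ is at most $-2s^2+\frac\gamma2|h|^2$ at $(s,h)$, and the form attached to the factor $\mathbb R$ is nonpositive. Lemma 2.2 therefore gives
$$\sum_{j=1}^nq_j(h_j)\ge2s^2-\tfrac\gamma2\|h\|^2-\sigma_k\|(s,h)\|^2.$$
Since $|s|\le\|T\|\|h\|/\|\bar v\|$, (2.11) holds for large $k$. □

## 3. Fuzzy Lagrange multiplier rules.

This section contains one rule for Banach spaces and a sharper one for Asplund spaces, followed by a comparison with Theorem ZN. Put
$$S_0=\bar y_0-C_0,\qquad S_i=-C_i\quad(i=1,\dots,m).$$
For $d_i\in S_i$, the inclusion $c_i^*\in N(S_i,d_i)$ means that $c_i^*\in C_i^+$ and that complementary slackness holds: $\langle c_0^*,d_0-\bar y_0\rangle=0$ if $i=0$, and $\langle c_i^*,d_i\rangle=0$ if $i\ge1$. Sums without limits run over $0\le i\le m$.

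**THEOREM 3.1.** *Let $(\bar x,\bar y_0)$ be a local Pareto solution of (1.1) and $\bar y_i\in F_i(\bar x)\cap-C_i$ for $i\ge1$. Fix a unit vector $e\in C_0\setminus(-C_0)$, finite dimensional subspaces $L\subset X$ and $L_i\subset Y_i$ with $e\in L_0$, a growth function $\theta$, and $\varepsilon>0$. Then there are $(x_i,y_i)\in\mathrm{Gr}(F_i)$, $w\in\Omega$, and $d_i\in S_i$ within $\varepsilon$ of $(\bar x,\bar y_i)$, $\bar x$, and $\bar y_i$, respectively, and*
$$x_i^*\in D_c^*F_i(x_i,y_i)(y_i^*),\qquad w^*\in N_c(\Omega,w),\qquad c_i^*\in N(S_i,d_i)\subset C_i^+,$$
*such that the following hold with $\Lambda=\sum(\|x_i^*\|+\|c_i^*\|)$:*

(a) $\langle c_0^*,e\rangle=1$;

(b) $\big\|(w^*+\sum x_i^*)|_L\big\|+\sum\|(y_i^*-c_i^*)|_{L_i}\|\le\varepsilon$;

(c) $\big\|w^*+\sum x_i^*\big\|+\sum\|y_i^*-c_i^*\|\le\varepsilon\,\theta(\Lambda)$;

(d) $\big|\langle w^*,w-\bar x\rangle+\sum\big(\langle x_i^*,x_i-\bar x\rangle-\langle y_i^*,y_i-\bar y_i\rangle+\langle c_i^*,d_i-\bar y_i\rangle\big)\big|\le\varepsilon$.

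*Proof.* We scalarize along $e$, in the manner of Pascoletti and Serafini [17]. Let
$$A=\prod_{i=0}^m\mathrm{Gr}(F_i)\times\Omega\times\prod_{i=0}^mS_i,\qquad E=\prod_{i=0}^m(L\times L_i)\times L\times\prod_{i=0}^mL_i,$$
and $V=X^{m+1}\times\prod_{i=0}^mY_i$. For $z=((x_i,y_i)_i,w,(d_i)_i)$ define
$$Tz=\big((x_i-w)_i,(y_i-d_i)_i\big).$$
Put $\bar z=((\bar x,\bar y_i)_i,\bar x,(\bar y_i)_i)\in A\cap\ker T$ and $\bar v=(0,(e,0,\dots,0))$.

To check (2.8), suppose that $z\in A$ is near $\bar z$ and $Tz=t\bar v$ with $t<0$. Then $w$ is feasible, and $y_0=\bar y_0-c+te\in F_0(w)$ for some $c\in C_0$. Thus $y_0\in\bar y_0-C_0$, and optimality gives $te-c\in C_0$. Hence $te\in C_0$, contrary to $e\notin-C_0$.

Apply Lemma 2.4 with $\gamma=\frac14\min\{1,\varepsilon\}$ and the growth function $s\mapsto\theta(s/4)$. Write
$$a=((x_i,y_i)_i,w,(d_i)_i),\qquad a^*=((x_i^*,-y_i^*)_i,w^*,(c_i^*)_i),\qquad v^*=((u_i^*)_i,(v_i^*)_i).$$
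The components of $r$ are
$$x_i^*+u_i^*,\qquad v_i^*-y_i^*,\qquad w^*-\sum u_i^*,\qquad c_i^*-v_i^*.$$
By the triangle inequality, the left sides of (b) and (c) are at most $\|r|_E\|$ and $\|r\|$, respectively. The left side of (d) is $|\langle a^*,a-\bar z\rangle|$.

Let $\kappa=\langle c_0^*,e\rangle$. Since $e\in L_0$, (2.9) gives $|\kappa-1|\le2\gamma$, so $\frac12\le\kappa\le\frac32$. Also,
$$\|v^*\|\le\sum(\|x_i^*\|+\|c_i^*\|)+\|r\|\quad\text{and}\quad\|r\|\le\tfrac12\|v^*\|.$$
Divide all components of $a^*$ by $\kappa$, and let $\Lambda$ refer to the new functionals. Then (a) holds and $\|v^*\|\le2\kappa\Lambda\le4\Lambda$. The left sides of (b) and (d) are now at most $2\gamma$, and that of (c) is at most $2\gamma\,\theta(\|v^*\|/4)\le\varepsilon\,\theta(\Lambda)$. □

**THEOREM 3.2.** *In Theorem 3.1, suppose that $X$ and all $Y_i$ are Asplund. Then (a)–(d) can be satisfied together with quadratic forms $q_i,q_\Omega,p_i$ for which*
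$$((x_i^*,-y_i^*),q_i)\in N^2_{L\times L_i}(\mathrm{Gr}(F_i),(x_i,y_i)),\quad(w^*,q_\Omega)\in N_L^2(\Omega,w),\quad(c_i^*,p_i)\in N^2_{L_i}(S_i,d_i),$$
*and, for all $u\in L$, $v_i\in L_i$, and $s\in\mathbb R$,*
$$q_0(u,v_0+se)+\sum_{i=1}^mq_i(u,v_i)+q_\Omega(u)+\sum_{i=0}^mp_i(v_i)\ge s^2-\varepsilon\|(u,v_0,\dots,v_m)\|^2.\tag{3.1}$$
*In particular, $x_i^*\in\hat D^*F_i(x_i,y_i)(y_i^*)$ and $w^*\in\hat N(\Omega,w)$.*

*Proof.* Use the Asplund part of Lemma 2.4 in the preceding proof. The vector
$$h=\big((u,v_0+se),(u,v_1),\dots,(u,v_m),\,u,\,(v_i)_i\big)\in E$$
satisfies $Th=s\bar v$ and $\|h\|^2\le2s^2+2\|(u,v_0,\dots,v_m)\|^2$. By (2.11), the sum of the forms at $h$ is at least $\frac32s^2-2\gamma\|(u,v_0,\dots,v_m)\|^2$. Dividing the forms by $\kappa\in[\frac12,\frac32]$ gives (3.1). □

**COROLLARY 3.1.** *Conditions (a) and (c), with $\theta(s)=1+s$ and all $\varepsilon>0$, imply the conclusion of Theorem ZN, in its Clarke form and in its Fréchet form respectively.*

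*Proof.* Take $\varepsilon=1/k$ and divide all functionals by $\Lambda\ge1$. Then $\sum(\|x_i^*\|+\|c_i^*\|)=1$, the left side of (c) is at most $2/k$, and $\|w^*\|\le3$.

If $\sum\|c_i^*\|\ge\rho>0$ along a subsequence, division by this sum gives (i) with $M=3/\rho$. Otherwise $\|y_i^*\|\to0$ and $\sum\|x_i^*\|\to1$. Replacing $w^*$ by $-\sum x_i^*$ changes it by at most $2/k$, and normalization then gives (ii). □

The first example shows that the unboundedness of $\theta$ cannot be dropped, even for linear data in an Asplund space. In fact, (a) and (b) can force the norm of the residual to tend to infinity.

*Example 3.1.* Let $X=c_0(\mathbb N\times\mathbb N)$, $m=0$, $Y_0=\mathbb R$, $C_0=\mathbb R_+$, and $\ell(x)=\sum_{j\ge1}2^{-j}x_{j,1}$. Define the closed subspaces
$$X_1=\{x:x_{j,2}=4^{-j}x_{j,1},\ x_{j,2k+2}=x_{j,2k+1}\ \ \forall j,k\ge1\},\qquad\Omega=\{x:x_{j,2k+1}=x_{j,2k}\ \ \forall j,k\ge1\}.$$
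Let $F_0(x)=\{\ell(x)\}$ on $X_1$ and $F_0(x)=\emptyset$ elsewhere. Since $X_1\cap\Omega=\{0\}$, the origin is a solution. For Clarke and Fréchet normals alike, the residual $r=x_0^*+w^*$ belongs to $y_0^*\ell+X_1^\perp+\Omega^\perp$.

Let $\zeta_j\in\ell^\infty(\mathbb N\times\mathbb N)$ have $j$th row $(1,4^{-j},4^{-j},\dots)$ and all other rows zero. Its truncations after an even number of entries lie in $X_1$, and those after an odd number lie in $\Omega$. Hence $\zeta_j$ annihilates $X_1^\perp+\Omega^\perp\subset\ell^1$. If $b_j$ is the unit vector with index $(j,1)$, then
$$2^{-j}|y_0^*|=|\langle\zeta_j,r\rangle|\le|\langle r,b_j\rangle|+4^{-j}\|r\|.$$
Take $L=\mathbb Rb_j$ and $\varepsilon\le2^{-j-2}$. Conditions (a) and (b) give $y_0^*\ge1-\varepsilon$ and $|\langle r,b_j\rangle|\le\varepsilon$, whence $\|r\|\ge2^{j-1}$.

The second example shows the gain from having (b) and (c) for the same multipliers.

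*Example 3.2.* Let $X=\Omega=\ell^2$, $m=0$, $Y_0=\mathbb R^2$, and $C_0=\mathbb R^2_+$. Fix a unit vector $b\in X$ and put
$$F_0(x)=\{(\langle b,x\rangle,0),\ (-\|x\|,-\|x\|)\}.$$
The origin is not a local Pareto solution. Write $y_0^*=(\eta_1,\eta_2)$. On the first branch, including the origin, a Fréchet normal must satisfy $x_0^*=\eta_1b$. On the rest of the graph it must satisfy $x_0^*=-(\eta_1+\eta_2)x_0/\|x_0\|$. Away from the origin these conditions are also sufficient.

Assertion (i) of Theorem ZN holds on the first branch with $c_0^*=(0,1)$. The weak* conditions (a), (b), and (d) can always be met on the second branch, with $x_0\perp L$, $y_0^*=c_0^*$, and $d_0=0$.

Now take $e=(1,0)$, $L=\mathbb Rb$, $L_0=\mathbb R^2$, $\theta(s)=1+s$, and $\varepsilon=\frac15$, and assume (a). On the first branch the left side of (b) is at least $|\eta_1|+|\eta_1-1|\ge1$. On the second, the left side of (c) is at least
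$$\max\{\|x_0^*\|,\|c_0^*\|\}\ge\Lambda/2\ge(1+\Lambda)/4>\varepsilon\,\theta(\Lambda).$$
Thus the first-order part of Theorem 3.2 rejects the origin, although both earlier types of rule accept it.

*Remark.* Inequality (3.1) is a further restriction. For $X=\Omega=Y_0=\mathbb R$, $C_0=\mathbb R_+$, $m=0$, and $F_0(x)=\{-x^2\}$, conditions (a)–(d) hold at the origin with zero residuals. With $L=\mathbb R$, however, (2.1) forces $q_\Omega\le0$ and $q_0(1,-2x_0)\le-2y_0^*$. Hence (a), (b), and (3.1) are incompatible for $\varepsilon<2/3$.

The second-order information does have a limitation. The form $q_i$ is constrained only by those directions in $L\times L_i$ that are tangent to the graph at $(x_i,y_i)$, and when $Y_i$ is infinite dimensional there may be none.

## 4. Lagrange multiplier rules.

We now pass to the limit, under the compactness assumptions of [20]. A cone $C\subset Y$ is *dually compact* if some compact set $K\subset Y$ satisfies $\|c^*\|\le\max_{y\in K}\langle c^*,y\rangle$ for all $c^*\in C^+$. Weak* null sequences in $C^+$ are then norm null.

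A multifunction $F$ is *partially sequentially normally compact* at $(\bar x,\bar y)$ if $\|x_k^*\|\to0$ whenever $x_k^*\in\hat D^*F(x_k,y_k)(y_k^*)$, $(x_k,y_k)\to(\bar x,\bar y)$, $\|y_k^*\|\to0$, and $x_k^*\to0$ weak*. If $F$ is pseudo-Lipschitz at $(\bar x,\bar y)$, this holds even without the last premise, since then $\|x_k^*\|=O(\|y_k^*\|)$ (see [14, Theorem 1.43]).

For $\bar a\in A$, let $\nu(A,\bar a)$ be the least integer $n\ge0$ with the following property: for all $a\in A$ in some neighborhood of $\bar a$, all finite dimensional $E$, and all $(a^*,q)\in N_E^2(A,a)$, the form $q$ is nonpositive on a subspace of codimension at most $n$ in $E$. If there is no such integer, put $\nu(A,\bar a)=\infty$. By (2.2), $\nu(A,\bar a)\le n$ whenever $A$ is a union, finite or not, of affine subspaces of codimension at most $n$.

**THEOREM 4.1.** *Let $X$ and all $Y_i$ be Asplund, let $(\bar x,\bar y_0)$ be a local Pareto solution of (1.1), and let $\bar y_i\in F_i(\bar x)\cap-C_i$ for $i\ge1$. Suppose that every $C_i$ is dually compact and every $F_i$ is partially sequentially normally compact at $(\bar x,\bar y_i)$. Choose any $C^2$ maps $f_i:X\to Y_i$ and any separable subspace $X_0\subset X$, and put*
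$$\nu=\nu(\Omega,\bar x)+\sum\nu_i,\qquad\nu_i=\nu\big(\mathrm{Gr}(F_i-f_i),(\bar x,\bar y_i-f_i(\bar x))\big).$$
*Then at least one of the following is true.*

(i′) *There are $c_i^*\in C_i^+$ such that*
$$\sum\|c_i^*\|=1,\qquad0\in\sum D^*F_i(\bar x,\bar y_i)(c_i^*)+N(\Omega,\bar x),\qquad\langle c_i^*,\bar y_i\rangle=0\quad(i\ge1),$$
*and every finite dimensional subspace of $X_0$ on which $H(u):=\sum\langle c_i^*,f_i''(\bar x)(u,u)\rangle$ is negative definite has dimension less than $\nu$.*

(ii′) *There are $x_i^*\in D^*F_i(\bar x,\bar y_i)(0)$ and $w^*\in N(\Omega,\bar x)$, not all zero, with $w^*+\sum x_i^*=0$.*

*If every $F_i$ is pseudo-Lipschitz at $(\bar x,\bar y_i)$, then (i′) is true.*

*Proof.* Choose increasing finite dimensional subspaces $L^k\subset X_0$ with dense union. Fix $e$, and apply Theorem 3.2 with $L=L^k$, $L_0=\mathbb Re$, $L_i=\{0\}$ for $i\ge1$, $\theta(s)=1+s$, and $\varepsilon=1/k$. Divide the functionals and forms by $\Lambda=\Lambda_k\ge1$, and mark the resulting objects with the index $k$.

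Dual balls of Asplund spaces are weak* sequentially compact. We may therefore assume that $x_{ik}^*,w_k^*,c_{ik}^*$ converge weak* to $x_i^*,w^*,c_i^*$. By (c), $\|y_{ik}^*-c_{ik}^*\|\to0$ and $w^*+\sum x_i^*=0$. Hence
$$x_i^*\in D^*F_i(\bar x,\bar y_i)(c_i^*),\qquad w^*\in N(\Omega,\bar x),\qquad c_i^*\in C_i^+.$$
For $i\ge1$, the equality $\langle c_{ik}^*,d_{ik}\rangle=0$ gives $\langle c_i^*,\bar y_i\rangle=0$.

Suppose that all $c_i^*$ vanish. Dual compactness gives $\|c_{ik}^*\|\to0$, so $\|y_{ik}^*\|\to0$ and $\sum\|x_{ik}^*\|\to1$. This is impossible if all $F_i$ are pseudo-Lipschitz. In general, partial sequential normal compactness shows that some $x_i^*\ne0$, which is (ii′).

Suppose now that some $c_i^*\ne0$. Only the assertion about $H$ remains. It is unaffected by normalizing the $c_i^*$, and we may assume $\nu<\infty$. Fix $i$ and $k$, and let $E=L^k\times L_i$, $z^*=(x_{ik}^*,-y_{ik}^*)$, $a=(x_{ik},y_{ik}-f_i(x_{ik}))$, and
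$$R(u,v)=(u,v+f_i'(x_{ik})u),\qquad\tilde q_{ik}(u,v)=q_{ik}(u,v)-\langle y_{ik}^*,f_i''(x_{ik})(u,u)\rangle.$$
An increment $h=(u,v)$ within $\mathrm{Gr}(F_i-f_i)$ at $a$ corresponds to the increment
$$Rh+\tfrac12\big(0,f_i''(x_{ik})(u,u)\big)+o(\|h\|^2)$$
within $\mathrm{Gr}(F_i)$ at $(x_{ik},y_{ik})$. Since $R$ is an isomorphism, substitution in (2.1) gives
$$(R^*z^*,\tilde q_{ik}\circ R)\in N^2_{R^{-1}E}(\mathrm{Gr}(F_i-f_i),a).$$
For large $k$, the form $\tilde q_{ik}$ is thus nonpositive on a subspace of codimension at most $\nu_i$ in $E$. Likewise, the form attached to $\Omega$ is nonpositive on a subspace of codimension at most $\nu(\Omega,\bar x)$ in $L^k$. Taking all $v_i=0$ in (3.1), we find a subspace $M_k$ of codimension at most $\nu$ in $L^k\times\mathbb R$ such that
$$\sum\langle y_{ik}^*,f_i''(x_{ik})(u,u)\rangle\ge\Lambda_k^{-1}\big(s^2-\|u\|^2/k\big)\quad\text{for }(u,s)\in M_k.\tag{4.1}$$
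In particular $(0,1)\notin M_k$, so $\nu\ge1$.

Assume that $H$ is negative definite on a $\nu$-dimensional subspace $G\subset X_0$. After a small perturbation of a basis, we may suppose that $G\subset L^k$ for large $k$. The space $G\times\mathbb R$ has dimension $\nu+1$, so it contains a nonzero $(u_k,s_k)\in M_k$. Here $u_k\ne0$, and we normalize so that $\|u_k\|=1$. Along a subsequence, $u_k\to u\in G$ with $\|u\|=1$. Then (4.1) yields $H(u)\ge0$, a contradiction. □

Without complementary slackness and the assertion about $H$, this is [20, Theorems 4.1 and 4.2]. For a scalar $C^2$ problem with $m$ constraints and $\Omega=X$, one takes $F_i=\{f_i\}$ and has $\nu\le m+1$. The Hessian of the Lagrangian then has index at most $m$ on $X_0$, a bound known from Arutyunov's work [2, 3]. It is attained when $-\sum_{i=1}^mx_i^2$ is minimized on $\mathbb R^m$ subject to $x_1=\dots=x_m=0$. Theorem 4.1 gives a finite bound also when, for instance, $\Omega=X$, the $Y_i$ are finite dimensional, and the graph of each $F_i-f_i$ is any closed union of graphs of affine maps.

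We finish with convex problems. The sufficient condition in [20, Proposition 4.1] requires a strictly positive multiplier and is not necessary. The rule of Theorem 3.1 leaves no such gap. In this respect it resembles Thibault's sequential multiplier rule for scalar convex programs [18].

**PROPOSITION 4.1.** *Suppose that $\Omega$ and all $\mathrm{Gr}(F_i)$ are convex. Let $\bar x\in\Omega$, $\bar y_0\in F_0(\bar x)$, and $\bar y_i\in F_i(\bar x)\cap-C_i$ for $i\ge1$. Then $(\bar x,\bar y_0)$ is a Pareto solution of (1.1) if and only if the conclusion of Theorem 3.1 holds for every admissible choice of $e,L,L_i,\theta,\varepsilon$.*

*Proof.* Necessity is Theorem 3.1. Conversely, suppose that the conclusion holds and $(\bar x,\bar y_0)$ is not a Pareto solution. Then there are $x\in\Omega$ and $\tilde y_i\in F_i(x)\cap S_i$ ($0\le i\le m$) with $\bar y_0-\tilde y_0=\tau e$, where $\tau>0$ and $e\in C_0\setminus(-C_0)$ is a unit vector. Use this $e$ together with $L=\mathbb R(x-\bar x)$ and $L_i=\mathbb R(\tilde y_i-\bar y_i)$.

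By convexity, the normals may be tested at $(x,\tilde y_i)\in\mathrm{Gr}(F_i)$, at $x\in\Omega$, at $\bar y_0\in S_0$, and at $\tilde y_i\in S_i$ for $i\ge1$. Adding the resulting inequalities and using (d), we get
$$\tau\langle c_0^*,e\rangle+\Big\langle w^*+\sum x_i^*,x-\bar x\Big\rangle+\sum\langle c_i^*-y_i^*,\tilde y_i-\bar y_i\rangle\le\varepsilon.$$
By (a) and (b), it follows that $\tau\le\varepsilon\big(1+\|x-\bar x\|+\sum\|\tilde y_i-\bar y_i\|\big)$ for every $\varepsilon>0$. This contradicts $\tau>0$. □
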